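# False Bottoms: Spurious Minima and Local Certificates in Scaling Law Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws are usually fitted by local minimization of a non-convex loss. Mlodozeniec and Frei (2026) observe that this gives no lower bound on the optimal loss, and they obtain one by branch and bound. We ask what a local fit certifies by itself, and show that the answer depends on the layout of the training runs. If one variable is varied at a time, then for arbitrary data every stationary point is within an explicit factor of every competing fit. The same holds on full grids, in any number of variables, once the logarithm is removed from the objective. In both cases, noiseless data admit no spurious stationary points. The logarithm matters: with it, every Chinchilla law has a spurious local minimum on some noiseless $4\times4$ grid. Narrow IsoFLOP ladders have spurious minima too. Nevertheless, on evenly spaced grids, one convex program bounds the global suboptimality of any fit under the standard objective, without branching or a bounded search domain.

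## 1 Introduction

A scaling ladder is a set of training runs from which the loss of larger models is forecast. The usual procedure (Hoffmann et al., 2022) fits

$$L_\theta(x)=E+\sum_{i=1}^k A_i x_i^{-\alpha_i}$$

by running a local optimizer on a log-residual Huber loss from many starting points.

Mlodozeniec and Frei (2026) found that this procedure missed the optimal loss by 2% to 180% on four published ladders. Their branch-and-bound algorithm certifies a fit to tolerance $\epsilon$ over a compact domain, in $O(\epsilon^{-(2k+1)})$ iterations in the worst case. It does not reveal whether a suboptimal solver stopped early or was trapped. Empirical accounts differ. Videau et al. (2026) describe valleys of distinct local minima, while Czech et al. (2026) argue that such concerns are unfounded or addressable.

We therefore ask: *when a local optimizer has converged, what does that prove about the fits it never visited?* The simplest case is whether it can converge to a wrong law when the data follow a law exactly.

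Our contributions are as follows.

1. **Spurious minima without noise.** We construct spurious local minima on full grids, on IsoFLOP ladders, and on ladders with fixed tokens-per-parameter ratios. On grids they are caused by the logarithm in the objective.
2. **Certificates from local information.** For arbitrary observations, we prove three kinds of guarantee.
   - *One variable at a time:* every stationary point is within an explicit factor of every other fit. For one-variable laws, the exponential rate in this factor is optimal.
   - *Full grids:* a similar bound always holds without the logarithm, and holds with it over an explicit range of exponents.
   - *Global optimality:* on evenly spaced grids, the relative suboptimality of a stationary point is controlled by the ratio of its residuals to its fitted drop in loss.

The bounds contain no condition number, and their constants do not depend on $k$ or on the number of runs.

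## 2 Background

### 2.1 The Fitting Problem

**Parametric form.** All parameters are positive, so $\theta\in\Theta=(0,\infty)^{2k+1}$. Following Mlodozeniec and Frei (2026), put $s_i=\log(x_i/x_i^{\min})$ and write $L_\theta=E+\sum_i C_ie^{-\alpha_is_i}$. Let $W_i$ be the largest value of $s_i$ on the ladder.

**Training data.** A dataset is a finite list of runs $(x,y)$ with positive entries, where scales may repeat. We write $\langle\cdot\rangle$ for the average over runs. The data are *noiseless* if $y=L_{\theta^*}(x)$ at every run for some $\theta^*$.

**Fitting losses.** Let $H$ be the Huber loss: $H(z)=z^2/2$ for $|z|\le\delta$, and $H(z)=\delta|z|-\delta^2/2$ otherwise. The usual choice is $\delta=10^{-3}$, and our results hold for every $\delta>0$. The standard objective and its version without the logarithm are

$$L_{\rm fit}(\theta)=\langle H(\log y-\log L_\theta)\rangle,\qquad L_{\rm raw}(\theta)=\langle H(y-L_\theta)\rangle .$$

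A stationary point or local minimum is *spurious* if it is not a global minimum. The *Rashomon set* is $\mathcal S_\epsilon=\{\theta:L_{\rm fit}(\theta)\le\inf L_{\rm fit}+\epsilon\}$.

**Local gap.** The parameter derivatives of $L_\theta$ span the tangent space

$$T_\theta=\operatorname{span}\{1,\ e^{-\alpha_is_i},\ s_ie^{-\alpha_is_i}:\ i\le k\}.$$

We measure convergence by

$$g(\theta)=L_{\rm fit}(\theta)-\min_{t\in T_\theta}\big\langle H(\log y-\log L_\theta-t/L_\theta)\big\rangle .$$

Computing $g$ is one linear Huber regression in $2k+1$ unknowns. That problem is convex and differentiable, so $g(\theta)=0$ exactly when $\theta$ is stationary for $L_{\rm fit}$.

### 2.2 Ladder Layouts

A ladder is a **cross** if some run, the hub, differs from every other run in at most one coordinate. This is the thinnest version of the L-shaped design of Videau et al. (2026).

A ladder is a **grid** if the coordinates of a uniformly random run are independent. Its levels may be unevenly spaced and replicated. An **even grid** has one run per cell and at least three levels per variable, equally spaced in $s_i$.

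For $x=(N,D)$, an **IsoFLOP ladder** trains several ratios $D/N$ at each of several budgets $6ND$. A **fixed-ratio ladder** trains several sizes $N$ at a common set of ratios.

## 3 False Bottoms: Spurious Minima on Noiseless Data

Neither noise nor misspecification is needed to trap a local optimizer.

**Theorem 1.** *Let $k=2$, and let the data be generated without noise from any $\theta^*\in\Theta$.*

**(a) Grids.** *There is a $4\times4$ grid, with replicates, on which $L_{\rm fit}$ has a spurious local minimum. There is also a larger such grid with one run per cell.*

**(b) Narrow ladders.** *Suppose $\alpha_1^*\ne\alpha_2^*$, and fix $\tau>0$. Take an IsoFLOP ladder with at least five budgets and at least five distinct ratios per budget, or a fixed-ratio ladder with at least five sizes and at least two distinct ratios. Hold the budgets or sizes and the number of runs fixed. If all ratios are close enough to $\tau$, then $L_{\rm fit}$ has a spurious local minimum near*

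$$(E,A_1,\alpha_1,A_2,\alpha_2)=\big(E^*,\ A_2^*\tau^{-\alpha_2^*},\ \alpha_2^*,\ A_1^*\tau^{\alpha_1^*},\ \alpha_1^*\big).\tag{1}$$

*In both cases, $\mathcal S_\epsilon$ is disconnected for some $\epsilon>0$.*

**The logarithm creates the grid minimum.** Far along both axes, $\log L_\theta$ registers only the larger power term. In our construction the true loss at one such run is limited by data, while the spurious fit matches it with a loss limited by model size. Moving between these explanations worsens the fit. On the same data, Theorem 2(b) below shows that $L_{\rm raw}$ has no spurious stationary point.

**Narrow ladders can reverse the allocation.** The *mirror law* (1) exchanges the two exponents. If the true compute-optimal model size grows as compute to the power $a$, the mirror law prescribes the power $1-a$.

## 4 Certificates from Local Fits

We compare a fit $\theta$ with a competitor $\theta'$ through

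$$\kappa=\max_i e^{|\alpha_i-\alpha_i'|W_i},\qquad \Omega=\frac{\max(L_{\theta'}/L_\theta)}{\min(L_{\theta'}/L_\theta)},$$

with extrema of predictions taken over the runs. Both equal $1$ when $\theta'=\theta$. Let $L_{\max}$ and $L_{\min}$ be the extreme values of $L_\theta$ on the ladder, and set

$$\Lambda=\frac{L_{\max}}{L_{\min}},\qquad \lambda=\frac{(\Lambda-1)\Lambda^{1/(\Lambda-1)}}{e\log\Lambda},$$

with $\lambda=1$ when $\Lambda=1$. The number $\lambda$ is known as Specht's ratio.

**Theorem 2.** *Fix arbitrary observations and any $\theta,\theta'\in\Theta$.*

**(a) One variable at a time.** *If $k=1$, then*

$$L_{\rm fit}(\theta)\le\kappa\,\Omega\,\big(L_{\rm fit}(\theta')+g(\theta)\big).$$

*On a cross with any $k$, the same holds with $\kappa^2$ in place of $\kappa$.*

**(b) Grids without the logarithm.** *On a grid, if $\theta$ is stationary for $L_{\rm raw}$, then*

$$L_{\rm raw}(\theta)\le\big(\sqrt\kappa+\sqrt{\kappa-1}\big)^4L_{\rm raw}(\theta').$$

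**(c) Grids with the logarithm.** *On a grid, if $q:=\lambda(1-1/\kappa)<1$, then*

$$L_{\rm fit}(\theta)\le\frac{\Omega}{1-q}\Big((1+q)L_{\rm fit}(\theta')+q\delta^2+g(\theta)\Big).$$

**(d) Global certificate.** *On an even grid, define the residual size $\bar e\ge0$ by $H(\bar e)=L_{\rm fit}(\theta)$. Let*

$$\Delta=\min_i C_i\big(e^{-3\alpha_iW_i/4}-e^{-\alpha_iW_i}\big)/L_{\max}$$

*be the smallest relative drop of the fit over the last quarter of an axis. For an absolute constant $c_0$,*

$$L_{\rm fit}(\theta)-\inf_{\Theta}L_{\rm fit}\ \le\ g(\theta)+c_0\Lambda^2\,\frac{\bar e}{\Delta}\,L_{\rm fit}(\theta).$$

These bounds have the following consequences.

(a) On a noiseless cross, taking $\theta'=\theta^*$ shows that every stationary point has zero loss. With noise, a converged fit bounds the loss of its competitors from below. For example, on a one-variable ladder spanning four decades, it is at most 12% worse than any fit with $|\alpha-\alpha'|\le0.01$ and $\Omega\le1.02$.

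(b) Without the logarithm, no noiseless grid has a spurious stationary point.

(c) The logarithm does limited harm when losses vary moderately. If $\Lambda=2$, then $\lambda<1.062$, and $q<1$ whenever $\kappa\le17$. With two decades per variable, this covers exponents differing by up to $0.6$.

(d) The right-hand side depends only on $\theta$ and the data, while the infimum ranges over all laws. On a noiseless even grid, this also removes the $\delta^2$ term in (c). For stationary $\theta$ and $\theta'=\theta^*$, part (c) gives $\bar e\le\Omega\delta/(1-q)$. Part (d) then forces zero loss whenever $c_0\Lambda^2\Omega\delta<(1-q)\Delta$.

Theorem 1(b) shows that no multiplicative bound like (a) holds for all IsoFLOP or fixed-ratio ladders. We now describe the two lemmas behind Theorem 2. All proofs are in Appendix A.

### 4.1 Following a Competitor Along a Tangent

In a linear model, one can move straight toward a better fit. Here the difference $L_{\theta'}-L_\theta$ lies in

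$$V=\operatorname{span}\{1,\ e^{-\alpha_is_i},\ e^{-\alpha_i's_i}:\ i\le k\}$$

and is generally not a tangent. In one variable, however, some tangent moves every prediction in the right direction at a comparable relative speed.

**Lemma 3 (Pointwise comparison).** *Let $\alpha,\alpha'>0$ and $\kappa\ge e^{|\alpha-\alpha'|W}$. For every $f\in\operatorname{span}\{1,e^{-\alpha s},e^{-\alpha's}\}$, there is $t\in\operatorname{span}\{1,e^{-\alpha s},se^{-\alpha s}\}$ such that*

$$t(s)=\rho(s)f(s),\qquad 1/\kappa\le\rho(s)\le1,\qquad s\in[0,W].$$

The arms of a cross meet at one point, so their tangents can be rescaled and joined. This gives part (a).

### 4.2 From Lines to Grids

On a grid we use an averaged comparison. Independence lets us replace one coordinate at a time without accumulating any loss in $k$.

**Lemma 4 (Contraction on grids).** *Let $\mathbb E$ denote expectation under any product distribution on the cells of a grid. Let $\varphi$ be convex, with $\varphi(z)\to\infty$ as $|z|\to\infty$, and put $\eta=1-1/\kappa$. For every $f\in V$, there is $t\in T_\theta$ with*

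$$\mathbb E\,\varphi(f-t)\le\mathbb E\,\varphi(\eta f).$$

This gives part (b). The logarithm introduces weights $1/L_\theta$, which destroy independence. Weights $e^{-bL_\theta}$ preserve it, because $L_\theta$ is additive. Replacing the first by a multiple of the second costs the factor $\lambda$ in part (c). For part (d), we show that any competitor that beats an accurate fit has $\kappa$ and $\Omega$ close to $1$.

### 4.3 Sharpness

The factor $\kappa$ for one-variable laws cannot be improved by more than order $\log^2\kappa$.

**Proposition 5.** *For every $a>0$, there is a one-variable dataset with a stationary point $\theta$ and a competitor $\theta'$ such that $\kappa=e^a$, $\Omega$ is as close to $1$ as desired, and*

$$\frac{L_{\rm fit}(\theta)}{L_{\rm fit}(\theta')}\ge\frac{e^a-1-a}{2a^2}.$$

### 4.4 Limitations and Future Work

**Other layouts.** The four ladders studied by Mlodozeniec and Frei (2026) are of IsoFLOP or approximately fixed-ratio type. We rule out a general guarantee for these layouts, but do not decide whether those particular ladders have spurious minima.

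**Range of losses.** The grid in Theorem 1(a) spans an enormous range of losses. There is a wide gap between this example and the range covered by Theorem 2(c).

**Constants.** We have not optimized $c_0$, and the value from our proof is too large to give tight certificates at typical noise levels. Branch and bound, unlike our bounds, reaches any requested tolerance. We report no experiments.

**Optimizer behavior.** We do not prove that L-BFGS reaches a stationary point. It may stop early or drift toward the boundary of $\Theta$. The bounds containing $g$ remain valid at every iterate in $\Theta$.

## 5 Related Work

**Scaling law fitting.** The closest work is that of Mlodozeniec and Frei (2026), who certify fits and prediction envelopes by search and leave the landscape geometry open. Besiroglu et al. (2024) document early termination in the original Chinchilla analysis. Czech et al. (2026) reduce untransformed least squares to a search over exponents. Kricheli et al. (2026) prove ill-conditioning at a single tokens-per-parameter ratio when the exponents are close. That is a local effect, whereas Theorem 1(b) produces a separate basin.

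**Nonlinear regression.** Zero counting for exponential sums is classical (Braess, 1986), and the noiseless one-variable case of Theorem 2(a) follows from that technique. Balanov and Bendory (2026) use it to exclude spurious population optima for univariate Gaussian mixtures. Fernández Torvisco et al. (2018) prove quasiconvexity of the profiled sup-norm error for a constant plus one exponential. Demidenko (2000) gives curvature-based criteria for a least squares solution to be global. Squared error is known to decouple for additive models on product designs (see Guntuboyina and Sen, 2018), but the Huber objectives do not decouple. To our knowledge, the comparison bounds for arbitrary data, Lemma 4, and the grid counterexample are new.

**Comparing secants with tangents.** Lemma 4 is a form of the tangential cone condition from inverse problems (Hanke et al., 1995). We use Lemma 3 much as a monotone link function is used in analyses of a single neuron (Frei et al., 2020). The coordinatewise replacement follows the pattern of proofs of contraction principles (Ledoux and Talagrand, 1991).

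## 6 Conclusion

What a converged scaling law fit proves depends on the ladder and the objective. On crosses, and on grids without the logarithm, it gives an explicit lower bound on the loss of every competitor. With the logarithm, grids can have spurious minima, although an accurate stationary point on an even grid is still nearly optimal. On narrow IsoFLOP ladders, a local minimum can exchange the roles of model size and data even when the observations are exact.

## References

- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- T. Besiroglu, E. Erdil, M. Barnett, and J. You. Chinchilla scaling: A replication attempt. arXiv:2404.10102, 2024.
- D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.
- E. Czech, Z. Xu, Y. Elmatad, Y. Wang, and W. Held. Problems with Chinchilla Approach 2: Systematic biases in IsoFLOP parabola fits. arXiv:2603.22339, 2026.
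- E. Demidenko. Is this the least squares estimate? *Biometrika*, 87(2):437–452, 2000.
- J. A. Fernández Torvisco, M. Rodríguez-Arias Fernández, and J. Cabello Sánchez. A new algorithm to fit exponential decays without initial guess. *Filomat*, 32(12):4233–4248, 2018.
- S. Frei, Y. Cao, and Q. Gu. Agnostic learning of a single neuron with gradient descent. *NeurIPS*, 2020.
- A. Guntuboyina and B. Sen. Nonparametric shape-restricted regression. *Statistical Science*, 33(4), 2018.
- M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72:21–37, 1995.
- J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
- J. S. Kricheli, A. L. Reid, S. Sarkar, V. Gandikota, and P. Shakarian. Tokens-per-parameter coverage is critical for robust LLM scaling law extrapolation. arXiv:2605.08541, 2026.
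- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- B. Mlodozeniec and S. Frei. Ambiguous fits: The Rashomon effect and challenges in scaling law estimation. arXiv:2610.34514, 2026.
- M. Videau, B. Youbi-Idrissi, D. Lopez-Paz, and K. Ahuja. Skaling: Chinchilla's exponents meet Kaplan's coupling. arXiv:2608.07222, 2026.

## Appendix A: Proofs

### A.1 Proofs of the tangent lemmas

**Proof of Lemma 3.** The case $W=0$ is trivial. Put $u=e^{-\alpha s}\in J=[e^{-\alpha W},1]$. Then $f\in\operatorname{span}\{1,u,u^{\alpha'/\alpha}\}$, and we need $t\in\operatorname{span}\{1,u,u\log u\}$. If $f$ is affine in $u$, take $t=f$. Otherwise, changing its sign if necessary, assume $f''>0$.

The function $uf''(u)$ is a multiple of $u^{\alpha'/\alpha-1}$, so it varies on $J$ by a factor of at most $\kappa$. Hence $h(u)=\big(\min_{v\in J}vf''(v)\big)\,u\log u$ satisfies

$$f''/\kappa\le h''\le f''.\tag{2}$$

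If $\min_Jf<0$, let $[z_1,z_2]=\{u\in J:f(u)\le0\}$. Otherwise, let $z_1=z_2$ be the minimizer of $f$ on $J$. Let $p_f$ and $p_h$ be the affine interpolants of $f$ and $h$ at $z_1,z_2$, meaning tangent lines when $z_1=z_2$. A convex function minus its interpolant has, weakly, the sign of $\sigma(u)=(u-z_1)(u-z_2)$.

We claim that $p_f$ also has the weak sign of $\sigma$ on $J$. If $z_1=z_2$, then $p_f(u)=f(z_1)+f'(z_1)(u-z_1)\ge0$ by optimality of $z_1$. If $z_1<z_2$, then $p_f\le0$ on $[z_1,z_2]$. If $J$ also contains some $u>z_2$, then $f(z_2)=0\ge f(z_1)$, so $p_f(u)\ge0$. The case $u<z_1$ is symmetric.

By (2), both $f-h$ and $h-f/\kappa$ are convex. Thus $h-p_h$ lies between $(f-p_f)/\kappa$ and $f-p_f$. Since $p_f$ and $f-p_f$ have the same weak sign, $t=p_f+h-p_h$ lies between $f/\kappa$ and $f$. ∎

**Proof of Lemma 4.** Write $f=\sum_if_i(s_i)$. If $\kappa=1$, Lemma 3 shows that $f$ agrees with a tangent on the grid, so assume $\eta>0$. Starting from $\sum_i\eta f_i$, we replace each summand in turn by $f_i$ minus a tangent in $s_i$.

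At step $i$, let $Z$ be the sum of the other current summands, which is independent of $s_i$. The convex function $\Phi(z)=\mathbb E\,\varphi(z+Z)$ has a minimizer, which we write as $\eta c$. Lemma 3, applied to $f_i-c$, gives a tangent $t_i=\rho(f_i-c)$. Replace $\eta f_i$ by

$$f_i-\big(t_i+(1-\eta)c\big)=\eta c+(1-\rho)(f_i-c).$$

Since $0\le1-\rho\le\eta$, this lies between $\eta c$ and $\eta f_i$ at every level of $s_i$. The value of $\Phi$ therefore does not increase at any level. By independence, the expectation of $\varphi$ does not increase either. After $k$ steps, the sum is $f-t$ with $t\in T_\theta$. ∎

### A.2 Proof of the certificates

The function $H$ is convex and $\delta$-Lipschitz, and $\delta|z|\le H(z)+\delta^2/2$. Also, $\sqrt H$ is even, and is increasing and concave on $[0,\infty)$. Hence $\sqrt H$ is subadditive, and $H(cz)\le c^2H(z)$ for $c\ge1$.

Write $L=L_\theta$, $F=L_{\rm fit}(\theta)$, $F'=L_{\rm fit}(\theta')$ and $g=g(\theta)$. Set

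$$\ell=\log(y/L),\qquad \ell'=\log(y/L_{\theta'}),\qquad d=\ell-\ell',\qquad r=L_{\theta'}-L .$$

Then $r/L=\omega d$, where $\omega=\int_0^1e^{zd}\,dz$ varies over the runs by a factor of at most $\Omega$. So $f=r/\max\omega\in V$ satisfies

$$f/L=\rho d,\qquad 1/\Omega\le\rho\le1.\tag{3}$$

For any function $\chi$ on the runs with values in $[0,1]$, convexity gives

$$\langle H(\ell-\chi d)\rangle\le F-\langle\chi H(\ell)\rangle+\langle\chi H(\ell')\rangle.\tag{4}$$

Finally, the definition of $g$ gives

$$F-g\le\langle H(\ell-t/L)\rangle\qquad\text{for all }t\in T_\theta.\tag{5}$$

**Proof of Theorem 2(a).** For $k=1$, Lemma 3 and (3) give $t\in T_\theta$ with $t/L=\chi d$ and $1/(\kappa\Omega)\le\chi\le1$. Then (4) and (5) yield $F/(\kappa\Omega)\le F'+g$.

On a cross with hub $x^0$, apply Lemma 3 to the restriction of $f$ to the $i$-th line through the hub, obtaining $\rho_if$. Rescale this tangent to

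$$t_i=\frac{\rho_i}{\kappa\,\rho_i(x^0)}\,f.$$

The multiplier lies in $[\kappa^{-2},1]$, and every $t_i$ equals $f(x^0)/\kappa$ at the hub. Hence $t=\sum_it_i(s_i)-(k-1)f(x^0)/\kappa$ belongs to $T_\theta$ and restricts to $t_i$ on the $i$-th line. Conclude as before. ∎

**Proof of Theorem 2(b).** Put $\|z\|=\langle H(z)\rangle^{1/2}$. This satisfies the triangle inequality, by subadditivity of $\sqrt H$ and Minkowski's inequality. Convexity gives $\|\eta z\|\le\sqrt\eta\,\|z\|$.

Let $v=y-L$ and $v'=y-L_{\theta'}$, so that $r=v-v'$. By stationarity and convexity, $\|v\|\le\|v-t\|$ for all $t\in T_\theta$. Choose $t$ by applying Lemma 4 to $r$ with $\varphi=H$. Then

$$\|v\|\le\|v'\|+\|r-t\|\le\|v'\|+\sqrt\eta\,\big(\|v\|+\|v'\|\big).$$

Rearrange and square, using $(1+\sqrt\eta)/(1-\sqrt\eta)=(\sqrt\kappa+\sqrt{\kappa-1})^2$. ∎

**Proof of Theorem 2(c).** Let $w=e^{-b(L-L_{\min})}/L_{\min}$, where $b=\log\Lambda/(L_{\max}-L_{\min})$, or $b=0$ if $\Lambda=1$. As a function of $L$, the product $wL$ is log-concave, equals $1$ at $L_{\min}$ and $L_{\max}$, and has maximum $\lambda$. Thus $1\le wL\le\lambda$.

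Since $L$ is additive, reweighting the grid by $w$ gives a product distribution. Apply Lemma 4 under that distribution, with $\varphi(z)=|z|$, to obtain $t$ with

$$\langle|f-t|/L\rangle\le\langle w|f-t|\rangle\le\eta\langle w|f|\rangle\le q\langle\rho|d|\rangle .$$

By (5), the Lipschitz bound, and (4) with $\chi=\rho$,

$$\langle\rho H(\ell)\rangle-\langle\rho H(\ell')\rangle\le g+q\delta\langle\rho|d|\rangle\le g+q\big\langle\rho\,\big(H(\ell)+H(\ell')+\delta^2\big)\big\rangle .$$

Rearrange and use $1/\Omega\le\rho\le1$. ∎

**Proof of Theorem 2(d).** Put $\nu=\bar e/\Delta\ge\bar e$. All implied constants below are absolute. We may assume that $\Lambda^2\nu$ is below a small absolute constant, since otherwise the claim is trivial for large $c_0$. It suffices to bound $F-F'$ for each $\theta'$ with $F'\le F$. For such a competitor, Jensen's inequality gives $\langle|\ell|\rangle,\langle|\ell'|\rangle\le\bar e$, so $\langle|d|\rangle\le2\bar e$.

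*Bounding $\kappa$.* Fix a variable $i$ with $n$ levels, and let $m=\lfloor n/3\rfloor$. Consider the triples of cells that differ only in variable $i$, at levels $j,j+m,j+2m$ with $1\le j\le m$. They are disjoint, and their number is $m/n\ge1/5$ times the number of cells. On one of them, therefore, $\sum|d|\le10\bar e$, and so $|r|=O(\bar e)L_{\max}$ there.

This triple has spacing $h=mW_i/(n-1)\ge W_i/4$. Each of the two successive drops of $L$ along it is thus at least $\Delta L_{\max}$. The corresponding drops of $L_{\theta'}$ agree with these up to factors $1+O(\nu)$. The ratio of successive drops is $e^{\alpha_ih}$ for $\theta$ and $e^{\alpha_i'h}$ for $\theta'$. Hence $|\alpha_i-\alpha_i'|W_i=O(\nu)$ for every $i$, and $\kappa=1+O(\nu)$.

*Bounding $\Omega$.* The ratio $\partial_{s_i}L_{\theta'}/\partial_{s_i}L$ depends only on $s_i$ and varies by a factor of at most $\kappa$. By Cauchy's mean value theorem, it somewhere equals a ratio of corresponding drops. It is therefore $1+O(\nu)$ throughout $[0,W_i]$. Integrating and summing over $i$ shows that $r$ oscillates by at most $O(\nu)(L_{\max}-L_{\min})$. Since $|r|=O(\nu)L_{\max}$ at some run, we have $|r|/L=O(\Lambda\nu)$ at every run. Thus $\Omega=1+O(\Lambda\nu)$.

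*Comparing losses.* Apply Lemma 4 to $f$ with $\varphi(z)=H(z/(\eta L_{\max}))$, and put $\xi=(f-t)/(\eta L)$. If $\eta=0$, take $t=f$ and $\xi=0$. Then

$$\langle H(\xi)\rangle\le\Lambda^2\langle H(f/L_{\max})\rangle\le\Lambda^2\langle H(d)\rangle\le2\Lambda^2(F+F')\le4\Lambda^2F.$$

Now $\ell-t/L=(1-\eta)\,\kappa(\ell-\rho d)+\eta\xi$. By (5), convexity, and (4),

$$F-g\le\kappa\langle H(\ell-\rho d)\rangle+4\eta\Lambda^2F\le\kappa\big(F'+(1-1/\Omega)F\big)+4\eta\Lambda^2F.$$

The right-hand side is $F'+O(\Lambda^2\nu)F$. ∎

### A.3 Proof of the spurious minima

Call a compact set $B$ a *well* of a continuous function $G$ if $\min_BG<\min_{\partial B}G$. We use four immediate facts.

- A well contains a local minimum, and remains a well under small uniform perturbations of $G$.
- An isolated zero of a nonnegative function lies in arbitrarily small wells.
- A product of wells is a well for the sum of the functions in separate variables.
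- If a global minimizer lies outside a well, then some sublevel set is disconnected.

We also use Descartes' rule: a nontrivial combination of $m$ distinct real powers has at most $m-1$ positive zeros.

**Proof of Theorem 1(a).** The problem is unchanged by rescaling all losses and by increasing affine changes of each $\log x_i$. In this proof, $s_i$ denotes such a changed coordinate. We may therefore take the true law to be

$$E^*+2\cdot3^{-s_1}+2\cdot3^{-s_2},$$

with any $E^*>0$ we choose. Write a fit as $E+C_1b_1^{-s_1}+C_2b_2^{-s_2}$. Use the levels

$$s_1\in\Big\{-1,\ 0,\ \frac K{\log(7/3)},\ M\Big\},\qquad s_2\in\Big\{-1,\ 0,\ \frac K{\log3},\ M\Big\},$$

with rational weights $1,1,\mu,\mu'$ on each axis. We choose $\mu,K,\mu',M$ in that order, and omit the normalizing constant of the objective.

*Step 1: the first two levels.* Set $E=E^*=0$ and $b_1=7/3$ for now. Let $G_0(C_1,C_2,b_2)$ be the total loss on $\{-1,0\}^2$. It vanishes exactly when

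$$C_1+C_2=4,\qquad \tfrac43C_1=4,\qquad C_2(b_2-1)=4,$$

that is, at $(3,1,5)$. Let $B$ be a small closed ball about this point, on which $b_2\ge4$. Define

$$G_1=\sum_{s\in\{-1,0\}}\left[H\Big(\log\frac{2\cdot3^{-s}}{C_1(7/3)^{-s}}\Big)+H\Big(\log\frac{2\cdot3^{-s}}{C_2b_2^{-s}}\Big)\right].$$

Fix $\mu>0$ so small that $B$ is a well of $G_0+\mu G_1$.

*Step 2: the third level.* Now let $b_1$ vary, using the coordinate $z\in[-1,1]$ defined by

$$C_1b_1^{-K/\log(7/3)}=2e^{z-K}.$$

As $K\to\infty$, we have $b_1\to7/3$ uniformly on $B\times[-1,1]$, and all third-level power terms tend to zero.

Consider the cell where both variables are at their third level. The true value there is $2e^{-K}(1+o(1))$, because $3>7/3$. The fitted value is $2e^{z-K}(1+o(1))$, because $b_2\ge4>3$. Hence the objective $G_2$ on the first three levels converges uniformly to

$$G_0+\mu G_1+\mu^2H(z).$$

Fix $K$ so large that $B'=B\times[-1,1]$ is a well of $G_2$ and $b_1\ge2$ on $B'$.

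*Step 3: the fourth level.* Put $E^*=(2/3)^M$ and $E=E^*e^\zeta$, with $\zeta\in[-1,1]$. As $M\to\infty$, we have $E^*\to0$, and all fourth-level power terms are $O(2^{-M})=o(E^*)$. The full objective therefore converges uniformly on $B'\times[-1,1]$ to

$$G_2+\mu'G_3+\mu'^2H(\zeta).$$

Here $G_3$ collects the cells with exactly one variable at its fourth level. It is continuous on $B'$ and does not depend on $\zeta$ or $\mu'$. Choose $\mu'>0$ so small that $B'$ is a well of $G_2+\mu'G_3$. For large $M$, the set $B'\times[-1,1]$ is then a well of $L_{\rm fit}$ in all five parameters.

A law of zero loss must have $b_2=3$, by Descartes' rule along a grid line. Since $b_2\ge4$ in the well, its minimum is spurious and $\theta^*$ lies outside it.

Clearing denominators turns the weights into replicate counts. Splitting each replicated level into distinct nearby levels preserves the well and gives a grid with one run per cell. ∎

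**Proof of Theorem 1(b).** First set every ratio equal to $\tau$. On the ray $D=\tau N$, the difference $L_\theta-L_{\theta^*}$ combines at most five powers of $N$. If it vanishes at five sizes, it vanishes identically. Matching terms shows that $\theta$ is $\theta^*$ or the mirror law (1). The mirror law is thus an isolated zero of this limiting objective. Any small well around it persists when the ratios are close enough to $\tau$.

It remains to show that only $\theta^*$ has zero loss on the perturbed ladder. On a fixed-ratio ladder, any other law of zero loss would be the mirror law for two different ratios, which is impossible by (1). On an IsoFLOP ladder, restrict to one budget. The difference then combines powers of $N$ with exponents $0,-\alpha_1,-\alpha_1^*,\alpha_2,\alpha_2^*$. Five zeros force it to vanish identically. Matching negative and positive powers separately gives $\theta=\theta^*$. ∎

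### A.4 Proof of sharpness

**Proof of Proposition 5.** Take four levels $0=p_1<p_2<p_3<p_4=1$ of $s$. Choose laws $\theta,\theta'$ with exponents $\alpha$ and $\alpha+a$ that agree at $p_3$ and $p_4$. Let $t\in T_\theta$ be nonzero and vanish at these two levels. In the notation of Section A.2, $r$ is strictly convex in $e^{-\alpha s}$, so it is positive at $p_1$ and $p_2$. The same holds for $t$ after a choice of sign. Adding a large constant to both laws makes $d$ arbitrarily small and $\Omega$ arbitrarily close to $1$.

No nonzero tangent has three zeros. Hence the values of $T_\theta/L$ at the four levels form a hyperplane whose normal $c$ has no zero entry. Scale $c$ so that

$$c_1\,(t/L)(p_1)=1=-c_2\,(t/L)(p_2).$$

Choose observations with residuals

$$\ell_1=d(p_1),\qquad \ell_2=-d(p_2),\qquad \ell_3=\varepsilon c_3,\qquad \ell_4=\varepsilon c_4,$$

where $\varepsilon>0$ is small, and give level $j$ the weight $c_j/\ell_j>0$. All residuals of both laws lie in the quadratic part of $H$. The weighted residual vector of $\theta$ is $c$, so $\theta$ is stationary. With $R_j=(Ld/t)(p_j)$,

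$$\frac{F}{F'}=\frac{R_1+R_2+O(\varepsilon)}{4R_2+O(\varepsilon)}.$$

As the added constant grows, $R_j\to(r/t)(p_j)$. As $\alpha\to0$, the space $\operatorname{span}\{1,e^{-\alpha s}\}$ tends to the affine functions and $T_\theta$ tends to the quadratics. So $R_1/R_2$ tends to the ratio of the second divided differences of $e^{-as}$ at $(p_1,p_3,p_4)$ and at $(p_2,p_3,p_4)$. As $p_2,p_3\to1$, that ratio tends to

$$\frac{1-e^{-a}-ae^{-a}}{a^2e^{-a}/2}=\frac{2(e^a-1-a)}{a^2}.$$

Thus $F/F'$ can be made arbitrarily close to $\tfrac14+(e^a-1-a)/(2a^2)$. A small perturbation of the $\ell_j$ makes the weights $c_j/\ell_j$ rational while preserving stationarity, so they can be realized by replicates. ∎
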